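# An Exact Condition for Worst-Case Voltage Collapse and the Logarithmic Convexity of Safe Ratings in Power Distribution Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines which apparent-power ratings of loads and distributed generators (DGs) an AC network can carry when each device may take any complex power within its rating. Topology, R/X ratios and phase unbalance are unrestricted. We show that, for this question, the complex conjugate can be deleted from the power flow equations without error. The worst critical loading factor is therefore the radius of convergence of an explicit power series. The ratings that are safe under voltage, angle, current, apparent-power and unbalance limits form a convex set in logarithmic coordinates, so proportionally fair allocation under the exact AC equations is a convex program. We also prove that the $C$-index of Wang, Cui and Wang underestimates the worst critical loading factor by at most a factor of 4. For uniform R/X ratios the sharp factor is 4/3. The allocation problem has an approximation scheme on networks of bounded degree and treewidth, while on general networks the loading factor is NP-hard to approximate within some constant factor.

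## I. Introduction

Inverters, batteries and flexible loads can change the size and direction of their power at any time. An operator often knows only an apparent-power rating for each bus. The margin that matters is then the smallest one over all power variations that the ratings allow. For one line with source voltage $E$ and impedance $z$, the condition is $4|z||S|<|E|^2$. This paper gives its exact counterpart for a general network.

Wang, Cui and Wang [1] proved that the power flow Jacobian is nonsingular while their $C$-index exceeds one. They left open how the resulting loading factor compares with the worst critical one. Fixed-point arguments give sufficient conditions for solvability [2]–[5], and the methods of [6] find locally closest bifurcations. Exact descriptions and convexity are known for DC grids [7] and for radial networks with a uniform R/X ratio [8], [9]. Reference [9] also shows that convexity of the solvability set can fail when the ratios differ. Accordingly, operating envelopes for DGs are computed from linearized models [10], convex restrictions [11], or nonconvex programs [12], [13]. Holomorphic embedding [14] also uses power series, but it keeps the conjugate voltages as additional unknowns and follows a prescribed loading direction.

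Our starting point is that $V_iI_i^*$ and $V_iI_i$ have the same modulus. The states allowed by given ratings are thus described by a holomorphic map, although the power flow map itself is not holomorphic. This yields a necessary and sufficient condition for the absence of worst-case collapse (Theorem 1). It also yields the logarithmic convexity of the exact set of safe ratings (Theorem 2). To our knowledge both results are new; the complex analysis used to prove them is classical. Theorem 3 answers the question left in [1] for variations bounded in apparent power, and Theorem 4 treats computation.

Section II gives the model and the proposed condition. Section III contains the theorems and proofs. Section IV presents examples, Section V discusses meaning and scope, and Section VI concludes.

## II. Distribution System Model and Proposed Condition

The system has a slack bus and $n$ PQ buses. As in [1], the *state* is the vector $I\in\mathbb C^n$ of currents drawn from the network, and

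$$V=E-ZI,\qquad S_i=V_iI_i^*. \tag{1}$$

Constant-current and constant-impedance devices are absorbed into $E$ and $Z$. In a multiphase system with wye-connected devices, each phase counts as a bus. We write $J(I)$ for the real Jacobian of $I\mapsto S$.

We assume throughout that every $E_i$ and every principal minor of $Z$ is nonzero. The second requirement holds whenever a complex multiple of $Z$ has positive definite Hermitian part. This covers every connected network of lossy lines and passive shunts.

Let $r>0$ be a vector of ratings. The $C$-index [1] and the stress measure of [3] are

$$C(I)=\min_h\frac{|V_h|}{\sum_i|Z_{hi}I_i|},\qquad \xi=\max_h\sum_i\frac{|Z_{hi}|\,r_i}{|E_h||E_i|}, \tag{2}$$

where a zero denominator gives $+\infty$. By [1, Theorem 2], $J(I)$ is nonsingular if $C(I)>1$.

Define

$$D(r)=\{s\in\mathbb C^n:|s_i|\le r_i\ \forall i\},\qquad \mathcal X(r)=\{I:S(I)\in D(r)\}.$$

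The *reachable set* $\Omega(r)$ is the connected component of $\mathcal X(r)$ that contains $0$. Since $\mathcal X(r)$ is semialgebraic, these are exactly the states joined to no load by a path that respects the ratings. We define three loading factors:

- $\lambda_C(r)$ is the least $\lambda$ for which $\Omega(\lambda r)$ contains a state with $C\le1$.
- $\lambda_J(r)$ is the least $\lambda$ for which it contains a state with singular $J$.
- $\lambda_V(r)$ is the least $\lambda$ for which it contains a state with a zero bus voltage.

We call $\lambda_V$ the *worst critical loading factor*. We will show that below it every injection within the scaled ratings has a reachable solution. Above it, no continuous solution through no load exists on the whole set of injections.

For $\alpha\in\mathbb Z_{\ge0}^n$, let $[x^\alpha]$ denote the Taylor coefficient of $x^\alpha=\prod_i x_i^{\alpha_i}$ at the origin, and let $|\alpha|=\sum_i\alpha_i$. Put

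$$c_\alpha=[x^\alpha]\prod_{i=1}^n\Big(E_i-\sum_kZ_{ik}x_k\Big)^{-\alpha_i-1},\qquad
\beta(r)=\limsup_{|\alpha|\to\infty}\big(|c_\alpha|\,r^\alpha\big)^{1/|\alpha|}. \tag{3}$$

The proposed condition is $\beta(r)<1$. We will prove that

$$\lambda_V(r)=1/\beta(r). \tag{4}$$

## III. Main Results in Distribution Systems with DGs

### A. Removing the Conjugate

Define the polynomial map $F:\mathbb C^n\to\mathbb C^n$ by $F_i(I)=V_iI_i$. Since $|F_i|=|S_i|$,

$$\mathcal X(r)=F^{-1}(D(r)). \tag{5}$$

The derivative $F'(I)=\operatorname{diag}(V)-\operatorname{diag}(I)Z$ is invertible at $0$. Hence $0$ is an isolated zero of $F$, and $F$ has a local holomorphic inverse $G$ with $G(0)=0$.

**Lemma 1.** The map $F$ is proper, and $\Omega(r)$ is compact. If $\Omega(r)$ misses a closed set, then so does $\Omega(\lambda r)$ for some $\lambda>1$.

*Proof.* Suppose $\operatorname{diag}(I)ZI=0$. The principal submatrix of $Z$ on the support of $I$ then annihilates the restriction of $I$, so $I=0$. The quadratic part of $F$ therefore has norm at least $c\|I\|^2$ for some $c>0$. This gives properness and compactness.

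The sets $\Omega(\lambda r)$, $\lambda>1$, are nested, compact and connected. Their intersection is connected and lies in $\mathcal X(r)$, so it equals $\Omega(r)$. The last claim follows by compactness. ∎

The same argument gives $\bigcap_{\lambda>0}\Omega(\lambda r)=\{0\}$. The three loading factors are thus positive, and they are attained when finite. The state $I=(E_1/Z_{11},0,\dots,0)$ shows that $\lambda_V<\infty$.

**Lemma 2.** Near the origin, $\det G'(\zeta)=\sum_\alpha c_\alpha\zeta^\alpha$.

*Proof.* Good's inversion formula [15] states that if $G_i=\zeta_i\phi_i(G)$, with $f,\phi_i$ holomorphic near $0$ and $\phi_i(0)\ne0$, then

$$[\zeta^\alpha]\frac{f(G)}{\det\big(\delta_{ik}-\zeta_i\,\partial_k\phi_i(G)\big)}=[x^\alpha]\,f(x)\prod_i\phi_i(x)^{\alpha_i}.$$

Take $\phi_i=1/V_i$ and $f=\prod_i\phi_i$. The matrix on the left is $\operatorname{diag}(V)^{-1}F'$, so the quotient is $1/\det F'(G)=\det G'$. The right side is $c_\alpha$. ∎

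### B. Application to Power Flow Solvability

**Theorem 1.** For every $r>0$, the following are equivalent.

(a) No bus voltage vanishes on $\Omega(r)$.

(b) The only state in $\Omega(r)$ with $S=0$ is $I=0$.

(c) $G$ extends holomorphically to an open polydisc centered at $0$ that contains $D(r)$.

(d) $\beta(r)<1$.

When they hold, $\Omega(r)=G(D(r))$, and every $s\in D(r)$ has a power flow solution in $\Omega(r)$. In particular, (4) holds.

*Proof.* Clearly (a) implies (b).

*(b) implies (c).* The nonzero zeros of $F$ form a closed set. By Lemma 1, $\Omega(\lambda r)$ misses this set for some $\lambda>1$. Let $\Delta$ be the interior of $D(\lambda r)$, and let $U$ be the component of $F^{-1}(\Delta)$ containing $0$. Then $U\subset\Omega(\lambda r)$, and $F:U\to\Delta$ is proper.

A proper holomorphic map between domains of $\mathbb C^n$ is onto. Moreover, there is an integer $m$ such that each regular value has $m$ preimages and each critical value has fewer [16, Sec. 15.1]. Here $0$ is a regular value with one preimage. Thus $m=1$, there are no critical values, and $F:U\to\Delta$ has a holomorphic inverse.

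*(c) implies (a).* Let $\Delta$ be the polydisc in (c). The identity $F\circ G=\mathrm{id}$ holds on $\Delta$, so $G$ is an open map. By (5),

$$G(D(r))=G(\Delta)\cap\mathcal X(r).$$

This set is compact, connected and relatively open in $\mathcal X(r)$. It therefore equals $\Omega(r)$.

We have $G_i\,V_i(G)=\zeta_i$, and $V_i(G)\ne0$ near the origin. So $G_i$ vanishes on $\{\zeta_i=0\}$ near the origin, and hence on that whole slice of $\Delta$. Consequently $G_i=\zeta_iH_i$ with $H_i$ holomorphic. Then $H_iV_i(G)=1$ on $\Delta$, which proves (a).

*(c) implies (d).* By Lemma 2 and Cauchy's estimates, the numbers $|c_\alpha|(\lambda r)^\alpha$ are bounded for some $\lambda>1$.

*(d) implies (c).* Condition (d) gives $\sum|c_\alpha|r^\alpha<\infty$. Suppose (c) fails. There is then a largest $\mu\le1$ such that $G$ extends to the interior $\Delta$ of $D(\mu r)$. By Lemma 2, $\det G'$ is bounded on $\Delta$. Hence $G(\Delta)$ lies in a compact set of the form $\{I\in\mathcal X(r):|\det F'(I)|\ge c\}$ with $c>0$.

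The inverse function theorem holds uniformly on that set. So there is an $\epsilon>0$ such that $G$ extends to the ball of radius $\epsilon$ about each point of $\Delta$. If two such balls meet, both contain the midpoint of their centers, which lies in $\Delta$. The extensions therefore agree. This extends $G$ to a neighborhood of $D(\mu r)$ and contradicts the choice of $\mu$.

*Solvability.* Assume (a)–(d). On $D(r)$, the function $u_i(\zeta)=V_i(G(\zeta))/V_i(G(\zeta))^*$ is smooth and has modulus one, and

$$S_i(G(\zeta))=\zeta_i^*\,u_i(\zeta). \tag{6}$$

Given $s\in D(r)$, the map $\zeta\mapsto(s_i^*u_i(\zeta))_i$ sends $D(r)$ continuously into itself. It has a fixed point by Brouwer's theorem. At that point, (6) gives $S(G(\zeta))=s$.

Finally, $\beta(\lambda r)=\lambda\beta(r)$, so the equivalence of (a) and (d) gives (4). ∎

We next relate $\lambda_V$ to the usual notions of loadability. A singular state is a *nondegenerate saddle-node* if $\det J$ has nonzero derivative along a null vector of $J$.

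**Proposition 1.** If $\lambda>\lambda_V(r)$, there is no continuous map $\sigma$ on $D(\lambda r)$ with $S(\sigma(s))=s$ and $\sigma(0)=0$. Moreover, $\lambda_J\le\lambda_V$, with equality if $\Omega(\lambda_Jr)$ contains a nondegenerate saddle-node.

*Proof.* By Theorem 1(b), $S$ is not injective on $\Omega(\lambda_Vr)$.

Suppose $\sigma$ exists, and let $\Delta$ be the interior of $D(\lambda r)$. The set $\sigma(\Delta)$ is open by invariance of domain. It is also closed in $S^{-1}(\Delta)$, being defined there by $\sigma(S(I))=I$. So it contains $\Omega(\lambda_Vr)$. But $S$ is injective on $\sigma(\Delta)$, a contradiction.

Suppose $J$ were nonsingular on $\Omega(\lambda_Vr)$. Then $S$ would be a local homeomorphism from this compact connected set to the convex set $D(\lambda_Vr)$. It would be a covering map, and hence injective. Thus $\lambda_J\le\lambda_V$.

Now suppose $\lambda_J<\lambda_V$. Let $G(\zeta)$ be singular, with $\zeta\in D(\lambda_Jr)$, and write a null vector of $J$ as $G'(\zeta)v$. If $\zeta_i=0$, differentiating (6) gives $v_i=0$. Otherwise, differentiating $|S_i(G(\zeta))|^2=|\zeta_i|^2$ gives $\operatorname{Re}(\zeta_i^*v_i)=0$.

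Hence $v$ is the velocity at $t=0$ of a curve $(\zeta_ie^{j\omega_it})_i$ with real $\omega_i$. This curve stays in $D(\lambda_Jr)$. The function $\det J(G(\cdot))$ does not change sign on $D(\lambda_Jr)$, because it has no zero in the interior. Its derivative along the curve therefore vanishes at $t=0$. So the state is not a nondegenerate saddle-node. ∎

### C. Generalization to Systems with Operating Limits

Call $\mathcal O\subset\mathbb C^n$ an *operating set* if

$$\mathcal O=\{I:p(I)\ne0\ \text{ for all }p\in\mathcal P\}, \tag{7}$$

where $\mathcal P$ is any family of polynomials in $I_1,\dots,I_n$ that contains $V_1,\dots,V_n$. The family may be infinite, but conjugates may not appear. Every bus voltage and line current $I_{ik}$ is affine in $I$. Any combination of the following limits can therefore be imposed.

- For polynomials $f,g$ and any set $K\subset\mathbb C$, the limit $f/g\in K$ is given by $g$ and the polynomials $f-wg$, $w\notin K$. This covers upper and lower voltage limits, angle differences, line currents, line apparent powers $|V_iI_{ik}|$, and voltage unbalance factors.
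- Any closed convex constraint on the state, such as a bound on losses, is allowed. Each violating state lies on a complex hyperplane that misses the convex set.
- The limit $C>c$ is given by the polynomials $V_h-\sum_iw_iZ_{hi}I_i$ with $|w_i|\le c$.

The set of *safe ratings* is $\mathcal R_{\mathcal O}=\{r>0:\Omega(r)\subset\mathcal O\}$. The next two lemmas connect it with the usual definition of robust feasibility.

**Lemma 3.** For $0<\delta\le1$, the set $\Omega(\delta(1+\delta)r/\xi)$ contains a state with $\sum_i|Z_{ki}I_i|\le\delta|E_k|$ for all $k$ and $V_h=(1-\delta)E_h$ for some $h$.

*Proof.* Let $h$ attain the maximum in (2). Take $|I_i|=\delta r_i/(\xi|E_i|)$, with phases such that $Z_{hi}I_i/E_h\ge0$. Both properties follow. On the segment from $0$ to $I$ we have $|V_i|\le(1+\delta)|E_i|$, so $|S_i|\le\delta(1+\delta)r_i/\xi$. ∎

**Lemma 4.** Two states with $C>1$ and the same $S$ coincide. Every state in $\mathcal X(r)$ with $C\ge1$ lies in $\Omega(r)$.

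*Proof.* For two such states $I,I'$, put $d_i=|V_i-V_i'|/\sqrt{|V_iV_i'|}$. Equality of powers gives $|I_i-I_i'|=d_i\sqrt{|I_iI_i'|}$. By (1) and Cauchy–Schwarz,

$$d_h\le\sum_i|Z_{hi}|\sqrt{\frac{|I_iI_i'|}{|V_hV_h'|}}\;d_i\le\frac{\max_id_i}{\sqrt{C(I)C(I')}}.$$

Thus $d=0$ and $I=I'$.

For the second claim, follow the segment $tI$, $0\le t\le1$, as in [17, Theorem 2]. Since $V(tI)=V(I)+(1-t)ZI$ and $C(I)\ge1$, we get $|S_i(tI)|\le t(2-t)|S_i(I)|\le r_i$. ∎

**Theorem 2.** Let $\mathcal O$ be an operating set.

(i) The set $\{\log r:r\in\mathcal R_{\mathcal O}\}$ is convex, where the logarithm is taken entrywise.

(ii) Suppose that $C>1$ on $\mathcal O$, or that $|V_h|>\frac23|E_h|$ on $\mathcal O$ for all $h$. Then

$$\mathcal R_{\mathcal O}=\{r>0:\text{every }s\in D(r)\text{ has a power flow solution in }\mathcal O\}. \tag{8}$$

*Proof.* (i) We use the classical logarithmic convexity of domains of convergence [18, Sec. 2.4]. Let $r,r'\in\mathcal R_{\mathcal O}$ and $0<\theta<1$, and put $q_i=r_i^\theta(r_i')^{1-\theta}$. Then $q^\alpha\le r^\alpha+(r')^\alpha$ for all $\alpha$. So a Taylor series that converges absolutely near $D(r)$ and near $D(r')$ also does so near $D(q)$.

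By Theorem 1 this applies to $G$, and hence $\Omega(q)=G(D(q))$.

Let $p\in\mathcal P$. The function $p\circ G$ has no zero on $D(r)$ or $D(r')$, and therefore none on slightly larger polydiscs. The Taylor series of $1/(p\circ G)$ thus converges near both, and so near $D(q)$. Its product with $p\circ G$ is identically one. Hence $p$ has no zero on $\Omega(q)$, and $q\in\mathcal R_{\mathcal O}$.

(ii) The inclusion "$\subset$" follows from Theorem 1. Conversely, let $r$ belong to the right side of (8). We first show that $C>1$ on $\mathcal O\cap\mathcal X(r)$. Only the second hypothesis needs an argument.

Suppose $\xi\ge4/9$. Lemma 3 with $\delta=1/3$ gives $I\in\Omega(r)$ with $C(I)\ge2$ and $|V_h|=\frac23|E_h|$. Let $I'\in\mathcal O$ have the same powers. Then $|I_i'|=|I_i||V_i|/|V_i'|\le2|I_i|$, so

$$\sum_i|Z_{ki}I_i'|\le\tfrac23|E_k|<|V_k'|\quad\text{for all }k.$$

Lemma 4 gives $I'=I$, although $I\notin\mathcal O$. Therefore $\xi<4/9$. On $\mathcal O\cap\mathcal X(r)$ we now have $\sum_i|Z_{ki}I_i|\le\frac32\xi|E_k|<|V_k|$, as claimed.

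On the open set $\{C>1\}$, the map $S$ is injective and has nonsingular Jacobian. It thus has a continuous inverse on its image, which contains $D(r)$. Consequently $\mathcal N=\mathcal X(r)\cap\{C>1\}$ is compact. It is also relatively open in $\mathcal X(r)$ and contains $0$, so $\Omega(r)\subset\mathcal N$. By Lemma 4, each state of $\mathcal N$ equals the solution in $\mathcal O$ with the same powers. Hence $\Omega(r)\subset\mathcal O$. ∎

**Remark 1.** Maximizing $\sum_ia_i\log r_i$ over the safe ratings is a convex program, so every local optimum is global. This remains true when safety is required for any family of pairs $(E,Z)$, because intersections of convex sets are convex. Line outages, tap positions and uncertain constant-current or constant-impedance loads can be included in this way.

### D. Accuracy of the $C$-index

For lower bounds we use a form of the invariant-set argument of [2], [3].

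**Lemma 5.** Suppose $w>0$ and $\mu>0$ satisfy

$$\mu\sum_i|Z_{hi}|\,r_i/w_i\le|E_h|-w_h\quad\text{for all }h. \tag{9}$$

For $\lambda<\mu$, every state in $\Omega(\lambda r)$ has $\sum_i|Z_{hi}I_i|<|E_h|-w_h$ and $|V_h|>w_h$ for all $h$.

*Proof.* The subset of $\Omega(\lambda r)$ on which $|V|\ge w$ is closed and contains $0$. On it, $|I_i|\le\lambda r_i/w_i$, which gives both strict inequalities. So the subset is also relatively open, and it is all of $\Omega(\lambda r)$. ∎

**Theorem 3.** For every network and every $r>0$,

$$\frac1{4\xi}\le\lambda_C\le\lambda_J\le\lambda_V\le\min\Big\{4\lambda_C,\ \frac2\xi\Big\}. \tag{10}$$

Suppose further that the network consists of single-phase series impedances with nonnegative resistance and reactance, and that $E=\mathbf 1$. If it is radial, then $\lambda_V\le2\lambda_C$. If all lines have the same R/X ratio, then $\lambda_V\le\frac43\lambda_C$ for any topology, and $\frac43$ cannot be reduced.

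*Proof.* *General networks.* Lemma 5 with $w=|E|/2$ gives the first inequality. The next two follow from [1] and Proposition 1. Lemma 3 with $\delta=1$ gives $\lambda_V\le2/\xi$.

By connectedness, $\Omega(\lambda_Cr)$ contains a state $I$ with $C=1$, attained at some bus $h$. Choose $|\omega_i|=1$ such that $Z_{hi}I_i\omega_i/V_h\ge0$. Put $I_i(t)=(1+t\omega_i)I_i$ for $0\le t\le1$. Along this path,

$$|I_k(t)|\le2|I_k|,\qquad |V_k(t)|\le|V_k|+\sum_i|Z_{ki}I_i|\le2|V_k|.$$

Also $V_h(1)=0$. Hence $\lambda_V\le4\lambda_C$.

*Radial networks.* Let a line of impedance $z$ carry current $I_{kl}$ from bus $k$ to its child $l$. Then $|V_k|^2-|V_l|^2\ge2\operatorname{Re}(z^*V_lI_{kl}^*)$. The power $V_lI_{kl}^*$ is the sum of the downstream loads and the downstream losses $z'|I'|^2$, and $\operatorname{Re}(z^*z')\ge0$. Summing along the path to $h$ gives the known bound [19]

$$1-|V_h|^2\ge2\operatorname{Re}\sum_iZ_{hi}^*S_i. \tag{11}$$

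For $\lambda<\lambda_V$, Theorem 1 provides a solution with $|S_i|=\lambda r_i$ and $Z_{hi}^*S_i\ge0$. Thus $\lambda_V\le1/(2\xi)\le2\lambda_C$.

*Uniform R/X ratio.* Write the line admittances as $e^{-j\phi}g_{hk}$ with $g_{hk}\ge0$, and label the slack bus $0$. Then $Z=e^{j\phi}L^{-1}$, where the grounded Laplacian $L$ has an entrywise nonnegative inverse. For $\mu<\lambda_V$, take a solution with $S=\mu e^{j\phi}r$. It satisfies

$$\mu r_h\le\sum_{k=0}^ng_{hk}\big(|V_h||V_k|-|V_h|^2\big).$$

Put $w_h=\frac12\sqrt{1+3|V_h|^2}$, so that $w_0=1$. Cauchy–Schwarz gives $w_hw_k\ge\frac14(1+3|V_h||V_k|)$. Therefore

$$w_h\big(L(\mathbf 1-w)\big)_h=\sum_kg_{hk}(w_hw_k-w_h^2)\ge\tfrac34\mu r_h.$$

Dividing by $w_h$ and applying $L^{-1}$ gives (9) with $\frac34\mu$ in place of $\mu$. Since $w\ge\frac12$, Lemma 5 yields $\lambda_C\ge\frac34\mu$.

*Sharpness.* Take a resistive path whose $i$th line has resistance $K^i$, and let $r_i=K^{-i}/n$. As $K\to\infty$, the product $Z_{hi}r_i$ tends to $1/n$ if $i\le h$ and to $0$ otherwise. Fix $\frac38<\mu<\frac\theta2<\frac12$, and put $w_h=\sqrt{1-\theta h/n}$. The ratios $w_{i-1}/w_i$ tend to one uniformly as $n\to\infty$. So for large $n$,

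$$1-w_h=\sum_{i\le h}\frac{\theta/n}{w_{i-1}+w_i}>\frac\mu n\sum_{i\le h}\frac1{w_i},\qquad h=1,\dots,n.$$

Thus (9) holds for large $K$, and $\lambda_V\ge\mu$.

By Theorem 1, some state in $\Omega(\frac38r)$ has $S=\frac38r$. Since $\sum_iZ_{ni}r_i\ge1$, inequality (11) gives $|V_n|\le\frac12$. Then $\sum_i|Z_{ni}I_i|\ge|1-V_n|\ge|V_n|$, so $\lambda_C\le\frac38$. Letting $\mu\to\frac12$ completes the proof. ∎

### E. Computation

Let $\Lambda(r)=\sup\{\lambda:\lambda r\in\mathcal R_{\mathcal O}\}$. All data in this subsection are rational.

For part (i) below, the limits are $|f_\ell|\le1$, where $f_\ell$ ranges over the functions $V_h^{\min}/V_h$, $V_h/V_h^{\max}$ and $I_{ik}/I_{ik}^{\max}$. We assume $V_h^{\min}\ge0.7|E_h|$ and $|f_\ell(0)|\le1-1/M$. The number $M\ge2$ also bounds the moduli of the admittances, the entries of $Z$, the numbers $E_h^{\pm1}$, and the limits and their reciprocals.

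**Theorem 4.**

(i) Fix bounds on the degree and treewidth of the network. Let $a\ge0$ with $\sum_ia_i=1$, and consider maximizing $\sum_ia_i\log r_i$ over safe ratings with $\max_ir_i\le M\min_ir_i$. A randomized algorithm always returns such ratings, and is within $\epsilon$ of the supremum with probability at least $\frac12$. Its running time is polynomial in the input length, $M$ and $1/\epsilon$.

(ii) Fix a rational $\gamma\in[0,1)$, and let $\mathcal O=\{|V_h|>\gamma\ \forall h\}$. There is an $\epsilon_0>0$ such that approximating $\Lambda(r)$ within a factor $1+\epsilon_0$ is NP-hard on lossless networks with series reactances of both signs. For $\gamma=0$, we have $\Lambda=\lambda_V$.

*Proof of (i).* We first evaluate $\Lambda=\Lambda(r)$ to relative accuracy $\eta\in(0,\frac12)$ for $r\in[1/M,1]^n$. Let $N(I)=\max_i|S_i|/r_i$. Lemma 3 with $\delta\downarrow0.3$ gives $\Lambda\xi\le0.39$.

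Place a square grid on each voltage plane. Let $\hat\Lambda$ be the minimum of $N$ over the grid states satisfying

$$\tfrac23|E_h|\le|V_h|\le2|E_h|\ \text{ for all }h,\qquad |f_\ell|\ge1-\frac\eta{2M}\ \text{ for some }\ell. \tag{12}$$

For $\lambda>\Lambda$, the connected set $\Omega(\lambda r)$ meets $\partial\mathcal O$. By Lemma 1, so does $\Omega(\Lambda r)$. This gives a state in $\mathcal O$ with $N\le\Lambda$, some $|f_\ell|=1$, and

$$|V_h-E_h|\le\Lambda\xi|E_h|/0.7<0.6|E_h|.$$

Since $|f_\ell|$ differs by at least $1/M$ from its no-load value, this inequality also bounds $1/\Lambda$ by a polynomial in $n$ and $M$. Take the grid spacing to be $\eta$ divided by a sufficiently large polynomial in $n$ and $M$. Rounding the state then gives (12) and $N\le(1+\eta)\Lambda$. So $\hat\Lambda\le(1+\eta)\Lambda$.

Conversely, suppose a state satisfies (12) and $N\le t\Lambda$ with $0<t<1$. Then $\sum_i|Z_{hi}I_i|\le\frac32\cdot0.39|E_h|<|V_h|$. By Lemma 4 and Theorem 1, the state is $G(\zeta)$ for some $\zeta\in D(t\Lambda r)$. The function $w\mapsto f_\ell(G(w\zeta/t))$ is holomorphic and bounded by one on the open unit disc. The Schwarz–Pick lemma at $w=t$ gives

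$$1-|f_\ell(G(\zeta))|\ge\frac{(1-t)(1-|f_\ell(0)|)}{2}\ge\frac{1-t}{2M}.$$

Thus $t\ge1-\eta$, and $\hat\Lambda\ge(1-\eta)\Lambda$.

Each $S_i$ and each $f_\ell$ depends only on the voltages of one bus and its neighbors. Enlarge every bag of a tree decomposition by the neighbors of its members. The bags keep bounded size, and each function now depends on the voltages in one bag. For each $\ell$, dynamic programming over the bags finds the grid minimum in polynomial time. Discretization combined with treewidth was used for power flow in [20].

By Theorem 2, the function $\Gamma(\rho)=a^T\rho+\log\Lambda(e^\rho)$ is concave on $[-\log M,0]^n$. It is 2-Lipschitz in the maximum norm, because $\Lambda$ is nonincreasing and homogeneous of degree $-1$. Its maximum is the required supremum.

By [21, Corollary 1], a Lipschitz concave function on a cube can be maximized with expected error $\epsilon'$ from polynomially many evaluations of accuracy $\epsilon'/n$. Apply this with $\epsilon'=\epsilon/4$ and with $\eta$ a small constant multiple of $\epsilon/n$. Return $\hat\Lambda e^\rho/(1+2\eta)$, which is always safe. Markov's inequality gives the probability bound. ∎

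*Proof of (ii).* Take a graph with $m$ edges whose maximum cut has $\kappa m$ edges. It is NP-hard to approximate $\kappa\ge\frac12$ within some constant factor [22]. Put $b=1-\gamma$. Create three levels of buses: one bus for each vertex $k$, two buses $e\pm$ for each edge $e=kl$, and a final bus $o$. Define a real matrix $A$ by

$$(Ax)_k=0,\qquad (Ax)_{e\pm}=\pm\frac b4(x_k-x_l),\qquad (Ax)_o=\frac b{2m}\sum_{e,\pm}x_{e\pm}.$$

First consider the ideal system $V=\mathbf 1-Ax$ with $|V_ix_i|\le\lambda\le1$. Here $|x_k|\le\lambda$ and $|V_{e\pm}|\ge1-b/2$. With $y_e=\frac b4\operatorname{Re}(x_k-x_l)$,

$$|(Ax)_o|\le\frac{b\lambda}{2m}\sum_e\Big(\frac1{1-y_e}+\frac1{1+y_e}\Big)\le b\,\psi(\lambda),\qquad
\psi(\lambda)=\lambda\Big(1+\frac{\kappa b^2\lambda^2}{4-b^2\lambda^2}\Big). \tag{13}$$

The second inequality holds because the sum is convex in the numbers $\operatorname{Re}x_k\in[-\lambda,\lambda]$, and so is largest at a maximum cut. Let $\lambda_0\in[\frac34,1]$ solve $\psi(\lambda_0)=1$. Then $\kappa$ is a Lipschitz function of $\lambda_0$, with a constant depending only on $\gamma$. It suffices to build, for any fixed $\eta\in(0,\frac12)$, a network with $|\Lambda-\lambda_0|\le\eta$.

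Take a small rational $\nu>0$ and put $t=(\nu/n)^2$. Give the three levels the ratings $1,t,t^2$, and set

$$X=(A+tA^T+\nu\,\mathrm{Id})\operatorname{diag}(r)^{-1},\qquad Z=jX.$$

The matrix $X$ is symmetric. It is congruent to the diagonally dominant matrix $\nu\,\mathrm{Id}+\sqrt t(A+A^T)$, so it is positive definite. Join buses $i,k$ by the admittance $-(Z^{-1})_{ik}$, and join bus $i$ to the slack bus by $\sum_k(Z^{-1})_{ik}$. This realizes $Z$ with $E=\mathbf 1$. With $x_i=jI_i/r_i$,

$$|S_i|/r_i=|V_ix_i|,\qquad \|V-\mathbf 1+Ax\|_\infty\le2\nu\|x\|_\infty.$$

The implied constants below depend only on $\gamma$ and $\eta$.

Let $\lambda=\lambda_0-\eta$, so that $\psi(\lambda)\le1-\eta$. Consider the closed subset of $\Omega(\lambda r)$ on which every $|V_i|\ge\gamma+b\eta/2$. It contains $0$, and $\|x\|_\infty\le2/(b\eta)$ on it. Repeating the estimates leading to (13), level by level, gives $|V_i|\ge\gamma+b\eta-O(\nu)$. For small $\nu$ the subset is therefore relatively open, and so it is all of $\Omega(\lambda r)$. Hence $\Lambda\ge\lambda_0-\eta$.

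For the upper bound, keep $x_o=0$. Move the $x_k$ from zero to $\pm\lambda_0$ according to a maximum cut. Then move $x_{e\pm}$ from zero to $(1+\eta/2)\lambda_0/(1\mp y_e)$. The loading on this path is at most $(1+\eta/2)\lambda_0+O(\nu)$. The voltage $V_o$ is real and ends at $\gamma-b\eta/2+O(\nu)$, so it passes through $\gamma$. Hence $\Lambda\le\lambda_0+\eta$ for small $\nu$. ∎

## IV. Examples

### A. A Single Line

For $n=1$ and $Z=z$, formula (3) gives $c_k=\binom{2k}{k}z^k/E^{2k+1}$. Thus $\beta(r)=4|z|r/|E|^2$, which is the classical condition.

### B. The Logarithm Is Needed

Take a path of two unit resistances, with $E=\mathbf 1$ and limits $0.8\le|V_h|\le1.1$. The ratings $(0.11,0)$ and $(0,0.055)$ each reduce to a single line with $|V||V-1|\le0.11$. Their reachable states respect the limits.

Their midpoint is $(0.055,0.0275)$. The state $V=(1.0755,1.1004)$ has $|S_1|<0.0545$, $|S_2|<0.0274$ and $C>1$. It is reachable at the midpoint by Lemma 4, and it violates the upper limit. These inequalities are strict, so the example persists for nearby positive safe ratings. Thus $\mathcal R_{\mathcal O}$ itself need not be convex.

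### C. Free Power Factors Are Needed

Connect two DGs to the end of one unit resistance, with $E=1$ and upper voltage limit $v=1.1$. For a small total injection $s=|V|^2-V$, the high-voltage solution violates the limit exactly when $|s-v^2|<v$.

Suppose the DGs have fixed power factors, with injections in $[0,r_1]$ and $e^{j\phi}[0,r_2]$, where $\phi$ is slightly below $\pi/2$. As $r_2$ grows from $0$ to $v\cot\phi$, the largest safe $r_1$ falls from $v^2-v$ to $v^2-v/\sin\phi$. It then stays constant on an interval, since the segment is tangent to the forbidden disc. A concave function cannot decrease and then become constant, so logarithmic convexity fails. With free power factors the two ratings simply add, and it holds.

## V. Discussions

Theorem 1 has a physical reading. Apart from no load, a state with $S=0$ is one in which some buses are short-circuited and the others are open. The worst critical loading factor is the lowest apparent-power level at which the unloaded network can be deformed continuously into such a short circuit. The $C$-index tracks this level because it compares each voltage with the drop obtained when all current contributions are in phase. Free power factors allow that alignment to occur.

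The simulations in [1] show gaps of about 1–3% along one loading pattern. For uniform R/X ratios, Theorem 3 shows that the worst-case gap never exceeds 25% and can come arbitrarily close to it. We do not claim that the constants 4 and 2 are sharp.

The results concern power discs centered at zero. A constant-power base load must be included in the rating of its bus, which is conservative for that load. PV buses and limits on real power flow alone are not treated. If the first singular states are all degenerate, we do not claim that $\lambda_J=\lambda_V$, although (10) still applies. Finally, the algorithm of Theorem 4 is a complexity result whose exponent grows with degree and treewidth. It has not been tested numerically.

## VI. Conclusions

When injections are limited only in apparent power, the reachable states of an AC network are governed by a holomorphic map. This gives an exact formula for the worst critical loading factor. It also shows that the safe ratings are logarithmically convex on meshed, lossy and unbalanced networks, with no relaxation or linearization. The $C$-index locates the worst critical loading factor within a universal constant factor. On general networks, no polynomial-time method can approximate that factor arbitrarily well unless P = NP.
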